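\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{An Elementary Proof of Sample Complexity Bounds\\ for Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akpinar, Kratzwald, and Feuerriegel showed that $\tilde\Oo(a^4b/\eps^2)$ samples suffice to learn a real-valued recurrent neural network (RNN) with $a$ rectified linear units on inputs of length at most $b$. Their proof passes through the pseudo-dimension, the VC-dimension, and the Goldberg--Jerrum theorem, which rests on Warren's bound for sign patterns. We give a direct proof that needs none of these and quotes only Hoeffding's inequality. The output of an RNN is continuous in the weights and always equals one polynomial from a fixed finite list. Because of this, networks with clearly different losses on a sample give rise to different local maxima of a single polynomial, and these maxima can be counted by linear algebra. We recover the single-layer and multi-layer theorems with their explicit constants. In the single-layer case, the same argument gives the smaller bound $\tilde\Oo(a^3b/\eps^2)$.
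\end{abstract}

\section{Introduction}

The sample complexity of a neural network measures how much data is needed before a good fit on the training set guarantees nearly optimal predictions. When weights and inputs are bounded, it can be estimated by placing a fine grid on the parameter space. Bounds that depend on the size of the network alone are harder to obtain, since the parameter space is unbounded and no uniform Lipschitz constant is available. \citet{akf} proved such bounds for real-valued recurrent neural networks (RNNs) with rectified linear units (ReLUs). Their derivation counts the operations of the network and then invokes three general theorems, behind which stand real algebraic geometry and the combinatorics of shattering. This raises two questions: \emph{Which properties of an RNN does the bound really use? Can it be proved in full, in a few pages, from first principles?}

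\subsection{Contributions}

\textbf{A direct route from the network to its sample complexity.} We answer both questions as follows.
\begin{enumerate}
\item[(1)] \emph{An elementary proof.} We prove Theorems~2.3 and~2.4 of \citet{akf}, with the same constants and for the same learning algorithm. The proof consists of one packing lemma and the classical swapping argument. It uses two facts about the network: the output is continuous in the weights, and it becomes a polynomial once each ReLU is replaced by the identity or by zero. We never determine which units are active for which weights.
\item[(2)] \emph{Smaller bounds at no extra cost.} For one layer of width $a$ and inputs of length at most $b$, the proof gives $\tilde\Oo(a^3b/\eps^2)$ in place of $\tilde\Oo(a^4b/\eps^2)$, where $\tilde\Oo$ hides logarithmic factors. For graphs with up to $n$ vertices, it gives $\tilde\Oo(n^5/\eps^2)$ in place of $\tilde\Oo(n^6/\eps^2)$.
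\end{enumerate}
The main contribution is (1). The rate in (2) is what one expects from the VC-dimension bound $\Oo(WU)$ of \citet{bhlm} for feed-forward networks with $W$ weights and $U$ units.

\subsection{Comparison with existing proofs of generalization bounds}

\textbf{Shattering dimensions vs.\ direct packing.} With its citations unfolded, the proof of \citet{akf} has five stages.
\begin{enumerate}
\item[(i)] The computation of the network is turned into a Boolean formula in polynomial inequalities \citep{gj}.
\item[(ii)] The sign patterns of these polynomials are counted by the theorem of \citet{warren}, which bounds a VC-dimension. The usual proofs of such counts need B\'ezout's theorem and a general position argument.
\item[(iii)] An auxiliary network converts VC-dimension into pseudo-dimension.
\item[(iv)] The pseudo-dimension is converted into covering numbers.
\item[(v)] Covering numbers are converted into sample complexity by symmetrization.
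\end{enumerate}
Stages (iii)--(v) are developed in \citet{ab}. \citet{ks} had earlier bounded the VC-dimension of recurrent networks with binary output. \citet{bhlm} replace (i) by a layer-wise partition of the parameter space, but still rely on (ii), and their bounds reach sample complexity through (iii)--(v). This remains the standard route \citep[see, e.g.,][]{jwyz}. Our proof has no counterpart of (iii) or (iv). It reduces (i) to a list of possible outputs, replaces (ii) by Lemma~\ref{lem:packing}, and retains from (v) the swapping argument of \citet{vc}.

\textbf{Activation patterns vs.\ continuity.} The proofs above keep track of the sign of the input to every ReLU. Continuity makes this unnecessary, because the output can cross a level only where one of its polynomial branches equals that level. Functions of this kind are known as continuous selections of polynomials \citep{gjk}. We multiply over all branches, much as \citet{adkz} multiply over conjugates in order to apply Warren's theorem to sums of radicals.

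\textbf{Connected components vs.\ critical points.} \citet{zk} also bound covering numbers of polynomial images directly, by means of a grid, but they quote the Petrovskii--Oleinik--Milnor--Thom bound on connected components. We instead subtract high even powers of the variables from one polynomial, so that its critical points can be counted by hand. This device is borrowed from algorithmic real algebraic geometry \citep{bpr}, and bounding the number of solutions by the number of monomials that cannot be reduced is a textbook argument \citep{clo}. What we add is the observation that, for continuous selections, these devices give the required packing bound in a single step.

\textbf{Bounded vs.\ unbounded weights.} Norm-based bounds for RNNs \citep[e.g.,][]{clz} avoid algebraic geometry as well. They depend on the magnitudes of the weights and inputs, and therefore do not imply the theorems considered here.

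\subsection{Organization}

Section~\ref{sec:theory} fixes the model and states the bounds. Section~\ref{sec:graphs} specializes them to graph problems, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains the complete proofs.

\section{Sample complexity of real-valued RNNs}
\label{sec:theory}

\subsection{Mathematical preliminaries}

\textbf{Network model.} We use the architecture of \citet{akf}. The input space $\Xx$ is a set of real sequences of length at most $b$. A recurrent layer of width $a$ starts from a fixed state $h^0\in\R^a$ and reads a sequence of scalars $s_1,s_2,\ldots$ through
\[
h^i=(Ah^{i-1}+us_i+v)_+ ,
\]
where $A\in\R^{a\times a}$ and $u,v\in\R^a$ are its parameters and $t_+=\max\{t,0\}$ acts entry-wise. In a network with layers of widths $a_1,\ldots,a_d$, the first layer reads $x\in\Xx$, and each further layer reads the entries of the final state of its predecessor. The output $f_\theta(x)$ is a trainable affine function of the final state of layer $d$. Writing $a_0=b$, we set
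\begin{equation}
\label{eq:WU}
W=\sum_{j=1}^d(a_j^2+2a_j)+a_d+1,\qquad U=\sum_{j=1}^d a_{j-1}a_j .
\end{equation}
Thus the parameter vector $\theta$ lies in $\R^W$, and one evaluation of the network applies the rectifier to at most $U$ scalars.

\textbf{Statistical setting.} As in \citet{akf} and \citet{ab}, labels and predictions lie in $[0,1]$. Accordingly, let $\Theta\subseteq\R^W$ be any nonempty set such that $f_\theta(\Xx)\subseteq[0,1]$ for all $\theta\in\Theta$. The loss on an example $z=(x,y)$ is $\ell_\theta(z)=(f_\theta(x)-y)^2$. Given a distribution $P$ on $\Xx\times[0,1]$ and a sample $Z=(Z_1,\ldots,Z_m)\sim P^m$, the population and empirical errors are
\[
R(\theta)=\E\,\ell_\theta(Z_1),\qquad R_Z(\theta)=\frac1m\sum_{i=1}^m\ell_\theta(Z_i).
\]

\textbf{Learning algorithm.} Let $L$ be any rule that returns $L(Z)\in\Theta$ with
\[
R_Z(L(Z))\le\inf_\Theta R_Z+\frac{8}{3\sqrt m}.
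\]
This is the approximate sample error minimization used by \citet{akf}. As usual, its predictions are assumed to be measurable in $(Z,x)$. For $\eps,\delta\in(0,1)$, the sample complexity $M_L(\eps,\delta)$ is the least positive integer $M$ such that
\begin{equation}
\label{eq:goal}
\Prob\Big(R(L(Z))>\inf_\Theta R+\eps\Big)<\delta
\end{equation}
for all $P$ and all $m\ge M$. These definitions make sense for any family of functions with $W$ real parameters. The following property is all that we need to know about the family.

\begin{definition}[Polynomial branches]
\label{def:type}
Let $S,D\ge1$ be integers. A family $(f_\theta)_{\theta\in\R^W}$ of real functions on $\Xx$ has \emph{type $(S,D)$} if, for every $x\in\Xx$,
\begin{enumerate}
\item[(1)] the map $\theta\mapsto f_\theta(x)$ is continuous on $\R^W$, and
\item[(2)] there is a set $Q_x$ of at most $S$ polynomials of degree at most $D$, called \emph{branches}, such that $f_\theta(x)\in\{q(\theta):q\in Q_x\}$ for every $\theta\in\R^W$.
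\end{enumerate}
\end{definition}

\begin{theorem}[Sample complexity from polynomial branches]
\label{thm:general}
For a family of type $(S,D)$ with $W$ parameters, \eqref{eq:goal} holds for every $P$ as soon as
\begin{equation}
\label{eq:B}
m\ \ge\ B:=\frac{64}{\eps^2}\left[\ln\frac3\delta+W\ln(SDW)+3W\ln\frac{18}{\eps}\right].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofgeneral}.
\end{proof}

\subsection{Upper bounds for RNNs}

In each of the next two theorems, the first bound is that of \citet{akf}, and the second is the rate that our proof delivers.

\subsubsection{The single-layer case}

\begin{theorem}[Single-layer RNNs]
\label{thm:single}
For a ReLU RNN with one recurrent layer of width $a$ and inputs of length at most $b$,
\[
M_L(\eps,\delta)\le\frac{128}{\eps^2}\left[\ln\frac{16}{\delta}+4(a^2+3a+3)\big(2b(2a^2+4a)+4a+10+\log_2(8e)\big)\ln\frac{34}{\eps}\right].
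\]
Moreover, $M_L(\eps,\delta)=\Oo\big(\eps^{-2}\,[a^3b+a^2\ln(1/\eps)+\ln(1/\delta)]\big)$.
\end{theorem}
\begin{proof}
The network has type $(2^{ab},ab+1)$, so Theorem~\ref{thm:general} applies; see Appendix~\ref{sec:proofrnn}.
\end{proof}

\subsubsection{The multi-layer case}

Additional layers change only the two numbers in \eqref{eq:WU}.

\begin{theorem}[Multi-layer RNNs]
\label{thm:multi}
For a ReLU RNN with recurrent layers of widths $a_1,\ldots,a_d$ and inputs of length at most $b=a_0$,
\[
M_L(\eps,\delta)\le\frac{128}{\eps^2}\left[\ln\frac{16}{\delta}+4(W+2)K\ln\frac{34}{\eps}\right],
\]
where $W$ is given by \eqref{eq:WU} and
\[
K=\sum_{j=1}^d a_{j-1}(4a_j^2+8a_j)+4a_d+10+\log_2(8e).
\]
Moreover, $M_L(\eps,\delta)=\Oo\big(\eps^{-2}\,[WU+W\ln(1/\eps)+\ln(1/\delta)]\big)$.
\end{theorem}
\begin{proof}
The network has type $(2^U,U+1)$; see Appendix~\ref{sec:proofrnn}.
\end{proof}

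With $a_{\max}=\max\{a_1,\ldots,a_d\}$, we have $WU=\Oo(da_{\max}^3b+d^2a_{\max}^4)$. In particular, the rate $\tilde\Oo(d^2a_{\max}^4b/\eps^2)$ reported by \citet{akf} follows.

\section{Application to combinatorial graph problems}
\label{sec:graphs}

\subsection{Size-adaptive RNNs}

To predict a numerical property of graphs with at most $n$ vertices, \citet{akf} feed the adjacency matrix, entry by entry, into an RNN with $d$ layers of width $n$. They restrict the parameters so that the output lies in $[0,1]$.

\begin{theorem}
The size-adaptive RNN satisfies
\[
M_L(\eps,\delta)=\Oo\big(\eps^{-2}\,[dn^5+d^2n^4+dn^2\ln(1/\eps)+\ln(1/\delta)]\big).
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:multi} with $b=n^2$ and $a_1=\cdots=a_d=n$. Then $W=\Oo(dn^2)$ and $U=n^3+(d-1)n^2$.
\end{proof}

The same substitution in the first bound of Theorem~\ref{thm:multi} implies the explicit bounds in Theorems~3.1 and~3.2 of \citet{akf}.

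\subsection{Discussion of findings}

\textbf{Restrictions on the parameters.} The set $\Theta$ serves only to keep the loss bounded. One may instead clip the output to $[0,1]$ and allow all of $\R^W$. Clipping preserves continuity and adds the two constant branches $0$ and $1$, so Theorem~\ref{thm:general} still applies.

\textbf{The role of continuity.} Definition~\ref{def:type} says nothing about the regions on which the individual branches are used. Without continuity, this would be too little. If $f_\theta(x)$ is the $x$-th binary digit of $\theta\in\R$, then there are only two branches, yet the family fits every binary labeling of any finite set of positive integers.

\section{Conclusion}
\label{sec:conclusion}

The size-based sample complexity bounds for real-valued ReLU RNNs follow from two properties of the output: it is continuous in the weights, and it has a bounded number of polynomial branches of bounded degree. These properties lead to a packing bound directly, so shattering dimensions and Warren's theorem are not needed. The resulting proof treats all depths at once and saves a factor of the width in the single-layer case. We make no claim that the new rates are optimal.

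\appendix

\section{Proofs of the theoretical results}
\label{sec:proofs}

\subsection{Proof technique and preliminaries}

\textbf{Concentration.} The only result that we quote is the inequality of \citet{hoeffding}. If $\xi_1,\ldots,\xi_m$ are independent and each takes values in an interval of length $\lambda$, then, for $t>0$,
\begin{equation}
\label{eq:hoeffding}
\Prob\Big(\frac1m\sum_{i=1}^m(\xi_i-\E\xi_i)>t\Big)\le e^{-2mt^2/\lambda^2}.
\end{equation}

\textbf{Packing vs.\ local maxima.} Given a map $\phi:\R^W\to\R^n$ and $\gamma>0$, call a set $T\subseteq\R^W$ \emph{$\gamma$-separated} if $\|\phi(\tau)-\phi(\tau')\|_\infty>\gamma$ for all distinct $\tau,\tau'\in T$. In the application, $\phi$ lists the losses on a sample.

\begin{lemma}[Packing]
\label{lem:packing}
Let $\phi:\R^W\to\R^n$ be continuous. Let $Q$ be a finite set of polynomials of degree at most $\Delta$ such that, for every $\theta\in\R^W$, each coordinate of $\phi(\theta)$ lies in $\{q(\theta):q\in Q\}$. Then every $\gamma$-separated set $T$ with $\phi(T)\subseteq[0,1]^n$ satisfies
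\[
|T|\le(k+1)^W,\qquad\text{where } k=2\Delta\,|Q|\,(\lfloor1/\gamma\rfloor+2).
\]
\end{lemma}

\begin{proof}
It suffices to treat finite $T$. Let $\Gamma\subset\R$ be an arithmetic progression with step $\gamma$ and $\lfloor1/\gamma\rfloor+2$ terms. Its endpoints are more than $1$ apart, so we can place it with $\min\Gamma<0$ and $\max\Gamma>1$. After a small shift, it also avoids the finitely many numbers $q(\tau)$ with $q\in Q$ and $\tau\in T$. Define
\[
p(\theta)=\prod_{q\in Q}\prod_{c\in\Gamma}(q(\theta)-c)^2,
\qquad
g(\theta)=C\,p(\theta)-\sum_{j=1}^W\theta_j^{\,k+2}.
\]
Since $p>0$ on $T$, we can choose $C>0$ so large that $g>0$ on $T$. Since $\deg p\le k$ and $k$ is even, $g(\theta)\to-\infty$ as $\|\theta\|\to\infty$.

\emph{Each point of $T$ yields its own local maximum of $g$.} The grid $\Gamma^n$ defines closed cubes of side $\gamma$ with disjoint interiors. For $\tau\in T$, the point $\phi(\tau)$ lies in the interior of one such cube $I_\tau$. By separation, different points $\tau$ have different cubes. Let $\bar\tau$ maximize $g$ on the closed set $\phi^{-1}(I_\tau)$. Then $g(\bar\tau)\ge g(\tau)>0$, which forces $p(\bar\tau)\ne0$. Hence no coordinate of $\phi(\bar\tau)$ belongs to $\Gamma$, and so $\phi(\bar\tau)$ lies in the interior of $I_\tau$. It follows that the points $\bar\tau$ are distinct. By continuity, $\phi^{-1}(I_\tau)$ contains a neighborhood of $\bar\tau$, so $\bar\tau$ is a local maximum of $g$ on $\R^W$.

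\emph{There are few such points.} Let $V=\{\bar\tau:\tau\in T\}$. On $V$ we have $\nabla g=0$, that is,
\[
\theta_j^{\,k+1}=\frac{C}{k+2}\,\partial_jp(\theta),\qquad j=1,\ldots,W.
\]
The right-hand sides have degree at most $k$. Therefore, any monomial with an exponent above $k$ agrees on $V$ with a polynomial of smaller total degree. By induction on the degree, every polynomial agrees on $V$ with a linear combination of the $(k+1)^W$ monomials whose exponents are all at most $k$. But every real function on $V$ is the restriction of a polynomial, because $\prod_{w\in V\setminus\{v\}}\|\theta-w\|_2^2$ vanishes at all points of $V$ except $v$. Comparing dimensions gives $|T|=|V|\le(k+1)^W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\label{sec:proofgeneral}

Let $m\ge B$ and $\hat\theta=L(Z)$. Then $m\ge512/\eps^2$, so the tolerance $8/(3\sqrt m)$ of $L$ is at most $\eps/8$. Fix $\theta^*\in\Theta$ with $R(\theta^*)\le\inf_\Theta R+\eps/8$, let $Z'$ be an independent copy of $Z$, and consider the events
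\[
E_1:\ R(\hat\theta)-R_{Z'}(\hat\theta)>\frac\eps8,\qquad
E_2:\ R_{Z'}(\hat\theta)-R_Z(\hat\theta)>\frac\eps2,\qquad
E_3:\ R_Z(\theta^*)-R(\theta^*)>\frac\eps8 .
\]
If none of them occurs, then
\[
R(\hat\theta)\le R_Z(\hat\theta)+\tfrac58\eps\le R_Z(\theta^*)+\tfrac68\eps\le R(\theta^*)+\tfrac78\eps\le\inf_\Theta R+\eps .
\]
By \eqref{eq:hoeffding}, each of $E_1$ and $E_3$ has probability at most $e^{-m\eps^2/32}$. For $E_1$, the inequality is applied conditionally on $Z$.

\textbf{A finite cover.} To treat $E_2$, fix the values $z_1,\ldots,z_m,z_1',\ldots,z_m'$ of both samples, and let $\phi(\theta)\in\R^{2m}$ list the losses on these examples. This map is continuous on $\R^W$. Lemma~\ref{lem:packing} applies with $\gamma=\eps/8$, $\Delta=2D$, and the at most $2mS$ polynomials $(q-y)^2$, where $(x,y)$ is one of the examples and $q\in Q_x$. Here $k\le2\cdot2D\cdot2mS\cdot10/\eps$, so every $\gamma$-separated subset of $\Theta$ has at most
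\[
N:=(81\,mSD/\eps)^W
\]
elements. Take a largest such subset $T$. By maximality, for every $\theta\in\Theta$ there is $\tau\in T$ with $\|\phi(\theta)-\phi(\tau)\|_\infty\le\eps/8$.

\textbf{Swapping.} Draw independent uniform signs $\sigma_1,\ldots,\sigma_m$, and exchange $z_i$ with $z_i'$ whenever $\sigma_i=-1$. If $E_2$ holds for the swapped samples, then
\[
\frac1m\sum_{i=1}^m\sigma_i\big(\ell_\theta(z_i')-\ell_\theta(z_i)\big)
\]
exceeds $\eps/2$ for some $\theta\in\Theta$, and hence exceeds $\eps/4$ for some $\theta\in T$. The set $T$ does not depend on the signs. For each fixed $\theta\in T$, the summands are independent, have mean zero, and lie in $[-1,1]$. By \eqref{eq:hoeffding} and a union bound, the probability over the signs is at most $Ne^{-m\eps^2/32}$. Swapping preserves the distribution of $(Z,Z')$, so averaging over the samples gives $\Prob(E_2)\le Ne^{-m\eps^2/32}$.

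\textbf{Adding up.} Put $t=m\eps^2/(64W)$. Since $81\cdot64<18^3$ and $t<e^t$, we have $81\,mSD/\eps<(18/\eps)^3SDW\,e^t$. Therefore
\[
\Prob(E_1\cup E_2\cup E_3)\le3Ne^{-m\eps^2/32}<3\big[(18/\eps)^3SDW\big]^We^{-m\eps^2/64}\le\delta,
\]
where the last inequality is \eqref{eq:B}. \qed

\subsection{Proof of Theorems~\ref{thm:single} and~\ref{thm:multi}}
\label{sec:proofrnn}

\begin{lemma}
\label{lem:type}
The RNN of Section~\ref{sec:theory} has type $(2^U,U+1)$.
\end{lemma}

\begin{proof}
Fix $x$. The output is continuous in $\theta$, being a composition of continuous maps. Replace each of the at most $U$ scalar applications of the rectifier by either $t\mapsto t$ or $t\mapsto0$. Each of the at most $2^U$ choices turns the output into a polynomial in $\theta$. There are at most $U$ time steps over all layers. Each of them raises the largest degree by at most one, as does the output unit, so the degree is at most $U+1$. For any given $\theta$, the choice that uses $t\mapsto t$ exactly where the true computation has a positive argument returns $f_\theta(x)$.
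\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:single} and~\ref{thm:multi}]
By Lemma~\ref{lem:type} and Theorem~\ref{thm:general}, we have $M_L(\eps,\delta)\le\lceil B\rceil\le2B$, that is,
\begin{equation}
\label{eq:final}
M_L(\eps,\delta)\le\frac{128}{\eps^2}\left[\ln\frac3\delta+W\Big(\ln\big(2^U(U+1)W\big)+3\ln\frac{18}\eps\Big)\right].
\end{equation}
A term-by-term comparison with \eqref{eq:WU} shows that $K\ge\max\{U+1,W,3\}$. As $\ln(34/\eps)>1$, it follows that
\[
\ln\big(2^U(U+1)W\big)+3\ln\frac{18}\eps\ \le\ 3K+K\ln\frac{34}\eps\ \le\ 4K\ln\frac{34}\eps .
\]
Inserting this into \eqref{eq:final} proves the first bound of Theorem~\ref{thm:multi}. Next, $U\ge a_1+\cdots+a_d$ implies $W\le5U^2$. Hence $\ln(2^U(U+1)W)=\Oo(U)$, and \eqref{eq:final} gives the second bound. Theorem~\ref{thm:single} is the case $d=1$, in which $W+2=a^2+3a+3$, $U=ab$, and $K=2b(2a^2+4a)+4a+10+\log_2(8e)$.
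\end{proof}

\end{document}
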